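# Bayesian Inference with Symmetric Tables on Arbitrary Graphs: An Algorithm Within a Polynomial of the Best Monotone Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Boolean Bayesian networks (BNs) in which the parents of each node are divided into classes, and each conditional probability table (CPT) depends only on the number of true parents in each class. Indegree, treewidth and the number of classes are unrestricted. We define a parameter $\sigma$, the *signature width*, and prove that for **every** such structure on $n$ nodes, the smallest monotone arithmetic circuit for the network polynomial has size $(n\sigma)^{\Theta(1)}$. We also give a zero-error randomized algorithm which receives no decomposition and, with high probability, performs exact inference in time polynomial in $\sigma$ and the input length. On each structure, this algorithm is therefore within a polynomial of the best monotone circuit. The lower bound needs no complexity assumption. It persists for one suitable choice of positive, unnormalized table entries, even when a prescribed multiplicative error is allowed.

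## 1 INTRODUCTION

A Bayesian network describes a joint distribution by a directed acyclic graph (dag) with a CPT at each node (Darwiche, 2009). Exact inference is intractable in general (Cooper, 1990), so a basic question is how its cost depends on the graph. For unrestricted tables, the answer is governed by the treewidth of the moralized graph (Lauritzen and Spiegelhalter, 1988; Chandrasekaran et al., 2008; Kwisthout et al., 2010).

Rosenkrantz et al. (2014) showed that this answer changes when tables depend only on *counts* of true parents. With a fixed number of parent classes per node, bounded treewidth of the *unmoralized* graph suffices. Their algorithm summarizes a partial configuration by a vector of counts, called its signature. They also showed that inference is hard when the graph is unrestricted.

These results leave the cost of a given graph undetermined. Some graphs of treewidth $n-1$ are easy. Among graphs of the same treewidth, some have far more signatures than others. A different method might also do much better than enumerating signatures, for instance by choosing its decomposition according to the values it has already assigned.

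**Our Contributions:** We determine this cost, up to a polynomial, in the model of monotone arithmetic circuits. Let $G$ be a dag on $n$ Boolean nodes, with a partition of each parent set. Let $\sigma(G)$ be its signature width (Definition 2.3), and let $L(G)$ be the size of the smallest monotone circuit for its network polynomial. All constants below are absolute.

1. For every $G$, we have $\max\{n,\sigma(G)^c\}\le L(G)\le O(n\,\sigma(G)^3)$, where $c>0$ (Corollary 4.4).
2. Given only $G$, a randomized algorithm constructs such a circuit. The circuit is always correct, and with high probability the time is $(n\sigma(G))^{O(1)}$ (Theorem 3.7). Thus *finding* a circuit takes time polynomial in the size of the smallest one.
3. The lower bound holds even for circuits tailored to one suitable choice of positive, unnormalized table entries and allowed a prescribed multiplicative error (Theorem 4.3).

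Monotone circuits describe the computations of variable elimination, junction trees, recursive conditioning and knowledge compilation (Darwiche, 2003, 2009). This remains so after parent divorcing with counters (Olesen et al., 1989). Our lower bound does not cover methods that use subtraction or exploit the normalization of tables. The exponents in items 1 and 2 are far from optimized.

Section 2 gives definitions and reviews earlier work. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 lists open questions.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS WITH CONCISE CPTs

Let $V$ be a set of $n$ Boolean nodes. We write $\bar X=V\setminus X$. Both $\log$ and entropy use base 2.

**Definition 2.1** *A **structure** $G$ is a dag on $V$ together with a partition of the parents of each node into classes. A BN has structure $G$ if the CPT at each node depends only on the number of 1-valued parents in each class.*

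A CPT is given by listing a rational probability for each vector of counts. With one class it is *symmetric*, and with $r$ classes it is *$r$-symmetric*. With singleton classes it is an ordinary table.

We encode $G$ by a $V\times V$ integer matrix $A$. Put $A_{vv}=1$, put $A_{vu}=2n^{i-1}$ if $u$ is in the $i$th parent class of $v$, and set all other entries to 0. Then $(Ax)_v$ encodes exactly $x_v$ and the counts at $v$. The submatrix with rows $S$ and columns $X$ is denoted by $A[S,X]$. Since $A$ is the identity modulo 2, **every principal submatrix $A[X,X]$ is nonsingular**.

Given an observation of some nodes, PROB asks for its probability, INF for the conditional probability that a specified node is 1, and MPE for a most probable complete configuration extending it.

### 2.2 MONOTONE CIRCUITS

The **network polynomial** (Darwiche, 2003) of $G$ is

$$\mathcal N_G(\lambda,\theta)=\sum_{x\in\{0,1\}^V}\ \prod_{v\in V}\lambda_{v,x_v}\,\theta_{v,(Ax)_v}.$$

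The indicators $\lambda$ and the table entries $\theta$ are independent formal variables. To solve PROB, substitute the CPT entries, set indicators that contradict the observation to 0, and set the others to 1. Two such evaluations solve INF.

**Definition 2.2** *A **monotone circuit** has variables and positive constants as inputs, and binary sum and product gates. Its size is the number of gates, including inputs. The least size of a monotone circuit computing $\mathcal N_G$ is denoted by $L(G)$.*

Neither determinism nor a common decomposition of the variables is required.

### 2.3 DECOMPOSITIONS AND SIGNATURE WIDTH

**Definition 2.3** *(a) The **signature** of $x\in\{0,1\}^X$ is $A[\bar X,X]x$. It records the contribution of $x$ to all counts outside $X$. Let $\mathrm{Sig}(X)$ be the set of these signatures, and put $\sigma(X)=|\mathrm{Sig}(X)|\cdot|\mathrm{Sig}(\bar X)|$.*

*(b) A **decomposition** is a rooted binary tree with leaf set $V$. Its **clusters** are the sets of leaves below its nodes. Its **width** is the maximum of $\sigma(X)$ over its clusters.*

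*(c) The **signature width** $\sigma(G)$ is the minimum width of a decomposition.*

**Example:** Suppose $G$ has unmoralized treewidth $k$ and at most $r$ classes per node. The sets of forgotten nodes in a nice tree decomposition give a decomposition in which the edges crossing each cluster are covered by at most $k+1$ nodes. The values and counts at those nodes determine both signatures. Hence $\sigma(G)\le(2n^r)^{k+1}$. Bounded treewidth is not necessary: for the complete dag with symmetric tables, the initial segments of the topological order give $\sigma(G)\le 2n$. □

**Example:** Replace each edge of the $k\times k$ grid by $m$ common parents of its ends, and use symmetric tables. Sweeping the grid gives $\sigma(G)\le(m+1)^{O(k)}$. Conversely, every decomposition has a cluster containing between one third and two thirds of the grid nodes. A matching of $\Omega(k)$ grid edges crosses this cluster. For each such edge, at least $m/2$ of its parents are separated from one of its ends, and the resulting counts vary independently. Thus $\sigma(G)=(m+1)^{\Theta(k)}$.

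Take $k=\lfloor\log n\rfloor$ and pad with isolated nodes. The signature width is polynomial for $m=1$ and is $n^{\Theta(\log n)}$ for $m=\lfloor\sqrt n\rfloor$. The two graphs have the same treewidth and the same clique-width. □

### 2.4 OTHER RELATED WORK

Dynamic programming over the distinct effects of a partial solution on the rest of a graph is well established (Bui-Xuan et al., 2013; Slivovsky and Szeider, 2013; Sæther et al., 2015). Lemma 3.5 is that scheme applied to the signatures of Rosenkrantz et al. (2014). De Colnet et al. (2024) treat broad classes of constraints under incidence treewidth and give lower bounds for specially constructed instances. Cheng and Pan (2026) use rank decompositions for exact decoding.

Circuit lower bounds that hold for every graph are known for monotone CNFs of bounded arity and degree (Amarilli et al., 2020) and for homomorphism polynomials (Komarath et al., 2022). Treewidth is the governing parameter in both cases. Like the latter paper, we extract a decomposition from a parse tree, in the tradition of Jerrum and Snir (1982).

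Our search for a decomposition follows the outline of Oum and Seymour (2006), combined with iterative compression (Reed et al., 2004). Their theorem assumes an integer-valued submodular cut function with an evaluation oracle. We instead use a real-valued entropy function, known from relay networks (Parvaresh and Etkin, 2014), and evaluate it by inference.

Relating entropy to the number of signatures requires an inequality for subset sums, of a kind studied by Nederlof et al. (2021). Jain et al. (2021) proved that concentration $2^{-\varepsilon n}$ allows at most $2^{O(\sqrt\varepsilon\,n)}$ sums, and conjectured a linear dependence on $\varepsilon$. We need the linear form, with any constant, and include a proof as Lemma 3.1. Its inequality (1) is due to Regev and Stephens-Davidowitz (2017) for lattice Gaussians and to Price (2017) for random walks. We derive it by the change of variables of Ginibre (1970). The coupling in its last step is of the kind used by Puccetti et al. (2019).

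## 3 AN ALGORITHM FOR ARBITRARY GRAPHS WITH SYMMETRIC CPTs

### 3.1 OVERVIEW

Given a decomposition of small width, inference is straightforward. The difficulty is to find one. We first show that the logarithm of the number of signatures is within a constant factor of their entropy. Entropy is submodular, which lets us search for good cuts. To evaluate it on arbitrary cuts, we add the nodes one at a time and run inference on the decomposition obtained at the previous step.

### 3.2 NOTES ON SUBSET SUMS

Throughout the paper, $C=4656$.

**Lemma 3.1** *Let $a_1,\dots,a_m\in\mathbb Z^d$, let $\xi_1,\dots,\xi_m$ be independent uniform bits, and let $\rho=\max_g\Pr\{\sum_i\xi_ia_i=g\}$. Then the $a_i$ have at most $\rho^{-C}$ distinct subset sums.*

**Proof:** We construct a probability distribution that gives every subset sum mass at least $\rho^C$. Integrals over $(\mathbb R/2\pi\mathbb Z)^d$ use the uniform probability measure.

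*Step 1: A correlation inequality.* For a family of vectors $b\in\mathbb Z^d$ with summable rates $\nu_b\ge0$, put

$$\Psi(u)=\sum_b\nu_b(1-\cos b\cdot u),\qquad p(g)=\int e^{ig\cdot u-\Psi(u)}\,du.$$

Then $p$ is the law of $\sum_b(N_b-N_b')b$, where $N_b,N_b'$ are independent Poisson variables of mean $\nu_b/2$. Let $\langle\cdot\rangle$ denote expectation under the density $e^{-\Psi}/p(0)$, and put $q(g)=p(g)/p(0)=\langle\cos g\cdot u\rangle\in[0,1]$.

The kernel

$$k(s,t)=e^{-\Psi(s+t)-\Psi(s-t)}=\exp\Big(2\sum_b\nu_b\big(\cos(b\cdot s)\cos(b\cdot t)-1\big)\Big)$$

is positive semidefinite and even in $t$. The map $(s,t)\mapsto(s+t,s-t)$ preserves measure, so

$$p(g)p(g')=\iint e^{i(g+g')\cdot s}\,e^{-i(g-g')\cdot t}\,k(s,t)\,ds\,dt.$$

Taking $g'=0$ shows that $e^{ig\cdot s}$ has squared seminorm $p(g)p(0)$ for this kernel. The Cauchy–Schwarz inequality now gives

$$q(g)^2q(g')^2\le q(g+g')\,q(g-g').\tag{1}$$

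In particular, $\langle\cos(g\cdot u)\cos(b\cdot u)\rangle=\tfrac12(q(g+b)+q(g-b))\ge q(g)q(b)$. The derivative of $q(g)$ in $\nu_b$ is the covariance of these two cosines. Hence *raising rates never decreases $q(g)$*.

*Step 2: Choice of rates.* Let $\psi(u)=\sum_i(1-\cos a_i\cdot u)$. For a summable sequence $(\nu_0,\nu_1,\dots)$, give each vector $2^ja_i$ the rate $\nu_j$, and write $\Phi(\nu_0,\nu_1,\dots)=-\ln p(0)$. Fourier inversion gives

$$\rho\le\int\prod_i|\cos(a_i\cdot u/2)|\,du\le\int e^{-\psi/4},$$

so $\int e^{-2\psi}\ge\rho^8$ by Jensen's inequality. Since $\psi(2^ju)\le4^j\psi(u)$, the rates $8^{-j}$ have $\Psi\le2\psi$. For them, $\Phi\le8\ln(1/\rho)$.

Doubling $u$ preserves measure, so $\Phi(0,\nu_1,\nu_2,\dots)=\Phi(\nu_1,\nu_2,\dots)$. Consequently

$$\delta(\nu_0,\nu_1,\dots):=\Phi(\nu_0,\nu_1,\dots)-\Phi(\nu_1,\nu_2,\dots)=\int_0^{\nu_0}\sum_i\big(1-q_t(a_i)\big)\,dt,$$

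where $q_t$ uses the rates $(t,\nu_1,\nu_2,\dots)$. By Step 1, $\delta$ is nonincreasing in $\nu_1,\nu_2,\dots$. By telescoping, $\Phi$ is the sum of $\delta$ over all tails of the sequence.

From now on, use the rates $\nu_j=8^{-\lfloor j/6\rfloor}\ge2^{-j/2}$. The tail starting at $j$ has the same first term as the tail of $(8^{-l})_l$ starting at $\lfloor j/6\rfloor$, and its later terms are at least as large. Therefore

$$\Phi\le48\ln(1/\rho).\tag{2}$$

*Step 3: Cost of the generators.* On the group generated by the $a_i$, the function $\varphi=-\ln q$ is finite, even and nonnegative. By (1),

$$\varphi(g+g')+\varphi(g-g')\le2\varphi(g)+2\varphi(g').\tag{3}$$

Setting all other rates to zero shows that $q(2^ja_i)\ge e^{-\nu_j}\nu_j/2$. Hence $\varphi(2^ja_i)\le2+j/2$. Since $\varphi\le(1+\varphi)(1-q)$ and $2^{-j}(3+j/2)\le3\nu_j$, we obtain

$$\sum_{i,j}2^{-j}\varphi(2^ja_i)\le3\langle\Psi\rangle\le3\ln\langle e^\Psi\rangle=3\Phi.\tag{4}$$

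*Step 4: A coupling.* Fix a subset sum $g=\sum_{i\in S}a_i$. Let all $W_i,W_i'$ be independent, taking the value $2^j$ with probability $2^{-j-1}$ for $j\ge0$. Put $D=\sum_{i\in S}(W_i-W_i')a_i$. The coefficients are independent and symmetric. Averaging over their signs one at a time with (3), and then using (3) and (4), gives

$$\mathbb E\varphi(D)\le\sum_i\mathbb E\varphi\big((W_i-W_i')a_i\big)\le4\sum_i\mathbb E\varphi(W_ia_i)\le6\Phi.$$

Let $(U_i,U_i')$ equal $(1,2W_i)$ or $(2W_i,1)$, according to independent fair coins. Both $U_i$ and $U_i'$ have the law of $W_i$, and

$$1=(U_i-W_i')+(U_i'-W_i')-2(W_i-W_i').$$

Thus $g$ is a sum of four dependent random vectors, each distributed as $D$. By (3), $\varphi(g)\le16\,\mathbb E\varphi(D)\le96\Phi$. By (2), $p(g)\ge e^{-97\Phi}\ge\rho^C$. ■

### 3.3 SIGNATURES AND ENTROPY

**Definition 3.2** *Let $\xi$ be uniform on $\{0,1\}^V$. For $S,F,X\subseteq V$, define*

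$$h(S,X)=H(A[S,X]\xi_X),\qquad \mu(F,X)=h(\bar F,X)+h(F,\bar X),\qquad \mu(X)=\mu(X,X).$$

*The **entropy width** of a decomposition is the maximum of $\mu(X)$ over its clusters.*

The quantity $\mu(F,X)$ measures a cut that has the tables of $F$ and the variables of $X$ on one side.

**Lemma 3.3**

*(a) The function $h$ is monotone and subadditive in each argument. It depends on $S$ only through the row space of $A[S,X]$, and $\operatorname{rank}A[S,X]\le h(S,X)\le|X|$.*

*(b) Two independent copies of $A[S,X]\xi_X$ are equal with probability at most $\min\{2^{-\operatorname{rank}A[S,X]},\,2^{-h(S,X)/C}\}$.*

*(c) $\mu(X)\le\log\sigma(X)\le C\mu(X)$.*

*(d) The function $h(\cdot,X)$ is submodular. Also, $\mu(F,X)=\mu(\bar F,\bar X)$ and*

$$\mu(F\cap F',X\cap X')+\mu(F\cup F',X\cup X')\le\mu(F,X)+\mu(F',X').$$

*In particular, $X\mapsto\mu(X)$ is symmetric and submodular.*

**Proof:** Suppose $A[S,X]\xi_X$ takes $N$ values and has largest atom $\rho$. Conditioning on the bits outside a column basis gives $\rho\le2^{-\operatorname{rank}A[S,X]}$. Lemma 3.1 gives

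$$\log(1/\rho)\le h(S,X)\le\log N\le C\log(1/\rho).$$

These inequalities prove (b), (c) and the rank bound. The rest of (a) follows from basic properties of entropy, including the fact that adding an independent summand cannot decrease it.

For (d), note that $h(S,X)=H\big((A\xi)_S,\xi_{\bar X}\big)-|\bar X|$, and apply submodularity of joint entropy. ■

The next lemma shows that a cluster of large entropy can be split after guessing the sides of only a few nodes.

**Lemma 3.4** *Suppose some decomposition has entropy width at most $K$, and let $\mu(U)>3K$. Let $B\subseteq U$ and $B'\subseteq\bar U$ index row bases of $A[U,\bar U]$ and $A[\bar U,U]$. Then $|B\cup B'|\le\mu(U)$, and there is a set $Z^*$ with $\mu(Z^*)\le K$ and the following property. If $Z$ agrees with $Z^*$ on $B\cup B'$ and $\mu(Z)\le2K$, then*

$$\max\{\mu(U\cap Z),\ \mu(U\setminus Z)\}\le\tfrac23\mu(U)+8K.$$

**Proof:** The size bound follows from Lemma 3.3(a). Define

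$$\eta(Z)=h(B\cap Z,\bar U)+h(B'\cap Z,U).$$

This function is subadditive, $\eta(V)=\mu(U)$, and $\eta(\{v\})\le\mu(\{v\})\le K$. We claim that for every $Z$,

$$\mu(U\cap Z)\le\eta(Z)+2\mu(Z),\tag{5}$$

$$\eta(Z)+\eta(\bar Z)\le\mu(U)+4\mu(Z).\tag{6}$$

For (5), split the columns outside $U\cap Z$ into $\bar Z$ and $\bar U\cap Z$. On the latter columns, the rows of $B$ span those of $U$. Splitting $B$ according to $Z$ gives

$$h(U\cap Z,\overline{U\cap Z})\le h(Z,\bar Z)+h(B\cap Z,\bar U)+h(\bar Z,Z).$$

On the columns $U\cap Z$, the rows of $\bar Z\cup(B'\cap Z)$ span all rows outside $U\cap Z$. Hence

$$h(\overline{U\cap Z},U\cap Z)\le h(\bar Z,Z)+h(B'\cap Z,U).$$

Adding these inequalities proves (5).

For (6), split $y=A[B,\bar U]\xi_{\bar U}$ into its rows $y_1$ in $Z$ and its rows $y_2$ outside $Z$. Write $y_i=p_i+q_i$, where $p_i$ comes from columns on the same side of $Z$ and $q_i$ from columns on the other side. Then $p_1,p_2$ are independent and $H(q_1)+H(q_2)\le\mu(Z)$. Therefore

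$$H(y_1)+H(y_2)\le H(p_1,p_2)+\mu(Z)\le H(y)+2\mu(Z).$$

Adding the same inequality for $A[B',U]\xi_U$ proves (6).

Let $Z^*$ be a minimal cluster of the given decomposition with $\eta(Z^*)\ge\mu(U)/3$. It is not a singleton, so subadditivity gives $\eta(Z^*)<\frac23\mu(U)$. By (6), $\eta(\overline{Z^*})\le\frac23\mu(U)+4K$. Since $\eta$ depends only on membership of the nodes in $B\cup B'$, applying (5) to $Z$ and $\bar Z$ finishes the proof. ■

### 3.4 ALGORITHM FOR THE INFERENCE PROBLEMS

#### 3.4.1 Information Maintained by the Algorithm

The algorithm maintains a decomposition and the circuit obtained from it by the following dynamic program.

**Lemma 3.5** *From a decomposition of width $w$, a monotone circuit for $\mathcal N_G$ of size $O(nw^3)$ can be built in time $(nw)^{O(1)}$.*

**Proof:** Each signature set can be listed by adding columns one at a time, since the intermediate sets only grow. For a cluster $X$, $\alpha\in\mathrm{Sig}(X)$ and $\beta\in\mathrm{Sig}(\bar X)$, define

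$$R_X[\alpha,\beta]=\sum_{x:\ A[\bar X,X]x=\alpha}\ \prod_{v\in X}\lambda_{v,x_v}\,\theta_{v,(A[X,X]x+\beta)_v}.$$

At a leaf this sum has at most two terms. If $X$ has children $X_1,X_2$, then

$$R_X[\alpha,\beta]=\sum R_{X_1}\big[\alpha_1,\ \beta|_{X_1}+\alpha_2|_{X_1}\big]\cdot R_{X_2}\big[\alpha_2,\ \beta|_{X_2}+\alpha_1|_{X_2}\big],$$

where the sum is over $\alpha_i\in\mathrm{Sig}(X_i)$ with $\alpha_1|_{\bar X}+\alpha_2|_{\bar X}=\alpha$. There are at most $w^3$ triples $(\alpha_1,\alpha_2,\beta)$. The single entry at the root is $\mathcal N_G$. ■

#### 3.4.2 Description of the Algorithm

We make one attempt for each $K=1,2,\dots$, stopping at the first that is completed. An attempt adds the nodes $v_1,\dots,v_n$ in any fixed order. Stage $i$ works with the principal submatrix on $V_i=\{v_1,\dots,v_i\}$. Complements and $\mu$ refer to that submatrix, to which all the lemmas above apply. Stage 1 is trivial, and each later stage has four parts.

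**Part 1: A provisional circuit.** Join the decomposition of $V_{i-1}$ and the leaf $v_i$ under a new root, and apply Lemma 3.5.

**Part 2: Estimating the entropy of any cut.** For $Z\subseteq V_i$ and a vector $\alpha$, the provisional circuit computes $\pi(\alpha)=\Pr\{A[\bar Z,Z]\xi_Z=\alpha\}$ exactly, under the following substitution.

- For $v\in Z$, set both indicators to $1/2$ and all table entries to 1.
- For $v\notin Z$, set $\lambda_{v,0}=1$ and $\lambda_{v,1}=0$. Set $\theta_{v,\tau}=1$ if $\tau=\alpha_v$, and $\theta_{v,\tau}=0$ otherwise.

For the signature $\alpha$ of a uniformly sampled configuration, $-\log\pi(\alpha)$ lies in $[0,n]$ and has mean $h(\bar Z,Z)$. By Hoeffding's inequality, $n^{O(1)}\log(1/\zeta)$ evaluations estimate $\mu(Z)$ within $\delta=1/(8n)$, with failure probability $\zeta$. This works even when $Z$ has exponentially many signatures.

**Part 3: Constrained minimization.** Given prescribed sides for some nodes, we find a consistent set $Z$ with $\mu(Z)$ within 1 of the minimum. We use projected subgradient descent on the Lovász extension of $\mu$ (see Bach, 2013).

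A subgradient consists of differences of $\mu$ along a chain of sets, and the value of the extension is a convex combination of the values on that chain. Our estimates perturb each coordinate by at most $2\delta$, so they perturb the subgradient inequality on the unit cube by at most $2n\delta$. Since $0\le\mu\le n$, some iterate among the first $O(n^4)$ is within $1/4+2n\delta$ of the minimum. The queried set with the least estimate is then within $1/4+2n\delta+2\delta\le1$ of it.

**Part 4: A new decomposition.** Starting from $U=V_i$, recursively split each cluster $U$ with $|U|\ge2$. Compute $B,B'$ as in Lemma 3.4 and form these candidates:

- the split that removes one arbitrary node from $U$;
- for each assignment of sides to $B\cup B'$, the split $(U\cap Z,\ U\setminus Z)$, where $Z$ is returned by Part 3.

Among candidates with two nonempty parts, choose one that minimizes the larger estimated value of $\mu$.

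After stage $n$, output the circuit of Lemma 3.5 for the final decomposition. The attempt is abandoned as soon as a cluster used in Lemma 3.5 is found to have $\sigma(X)>2^{31CK}$, or a set $B\cup B'$ has more than $30K$ elements.

#### 3.4.3 Running Time Analysis

**Lemma 3.6** *Each attempt takes time $2^{O(K)}n^{O(1)}$. If $K\ge\log\sigma(G)$, it is completed with probability at least $1-2^{-n}$.*

**Proof:** The rules for abandoning an attempt bound both the circuit sizes and the number of estimates by $2^{O(K)}n^{O(1)}$. Within this time we can make $\zeta$ small enough that all estimates are accurate with probability at least $1-2^{-n}$. Assume that they are, and that $K\ge\log\sigma(G)$.

By Lemma 3.3(c), $V$ has a decomposition of entropy width at most $K$. By monotonicity of $h$, so does each $V_i$. We show by induction that each stage produces entropy width at most $30K$.

Adding $v_i$ increases the entropy of an old cluster by at most $\mu(\{v_i\})\le K$, by subadditivity of $h$. The provisional decomposition therefore has entropy width at most $31K$, and width at most $2^{31CK}$.

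In Part 4, the root has $\mu(V_i)=0$. Suppose $\mu(U)\le30K$. Then $|B\cup B'|\le30K$. If $\mu(U)\le28K$, removing one node gives parts of entropy at most $29K$. If $\mu(U)>28K$, Part 3 finds a set $Z$ as in Lemma 3.4, because $K+1\le2K$. Both parts then have entropy at most $28K<\mu(U)$, so neither equals $U$. In either case, the chosen candidate has parts of entropy at most $29K+2\delta\le30K$. ■

Every completed attempt outputs a correct circuit, whatever the random choices were. Evaluating it solves PROB and INF. Replacing sums by maxima and tracing back solves MPE. Intermediate numbers have polynomial length, since each is a sum of at most $2^n$ products of table entries. We have proved the following.

**Theorem 3.7** *There is a randomized algorithm which, given any structure $G$, outputs a monotone circuit for $\mathcal N_G$. With probability at least $1-2^{-n}$ it runs in time $(n\sigma(G))^{O(1)}$. Hence PROB, INF and MPE can be solved without error, and with this probability the time is polynomial in $\sigma(G)$ and the input length.* ■

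## 4 HARDNESS RESULTS

We now show that a small monotone circuit yields a decomposition of small width. Once the tables are fixed numbers, a circuit partitions only the variables, and it may account for a table on either side of a cut. We therefore define

$$\kappa(X)=\min_{F\subseteq V}\mu(F,X).$$

**Lemma 4.1** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $X\subseteq V$ and $Y=\bar X$. Let $x,x'\in\{0,1\}^X$ and $y,y'\in\{0,1\}^Y$ be independent and uniform. Let $\mathcal E$ be the event that every $v\in V$ satisfies*

$$A[v,X](x-x')=0\quad\text{or}\quad A[v,Y](y-y')=0.$$

*Then $\Pr\{\mathcal E\}\le2^{-\gamma\kappa(X)}$.*

**Proof:** In these two cases we say that row $v$ *vanishes on $X$* or *vanishes on $Y$*, respectively. Write $\kappa=\kappa(X)$, and assume $\kappa>0$.

We first select few rows. The functions $h(\cdot,X)$ and $h(\cdot,Y)$ are monotone, submodular and zero on $\emptyset$. For such functions, the polymatroid intersection theorem (Edmonds, 1970) states that the maximum of $w(V)=\sum_vw_v$, subject to

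$$w\ge0,\qquad w(S)\le h(S,X),\qquad w(S)\le h(S,Y)\qquad(S\subseteq V),$$

equals $\min_F\big(h(\bar F,X)+h(F,Y)\big)=\kappa$. Take an optimal vertex $w$, with support $J$.

For each of the two functions, the tight subsets of $J$ are closed under union and intersection, so their incidence vectors are spanned by those of a maximal chain. Along such a chain, $w$ increases strictly. Hence so does $h$, and by Lemma 3.3(a) so does the row rank. That rank is at most $h=w\le\kappa$, so each chain has at most $\kappa$ nonempty members. Since $w$ is a vertex, the two chains together span $\mathbb R^J$. Thus $|J|\le2\kappa$. Moreover,

$$h(S,X)+h(J\setminus S,Y)\ge w(J)=\kappa\qquad\text{for all }S\subseteq J.\tag{7}$$

Fix $\varepsilon\in(0,1)$ such that $(e^2/\varepsilon)^{2\varepsilon}\le2^{1/(2C)}$.

*Case 1: One of $A[J\cap X,Y]$ and $A[J\cap Y,X]$ has rank at least $\varepsilon\kappa$.* By symmetry, assume it is the first, and let $I\subseteq X$ index a row basis. These rows are also independent on $X$, because $A[I,I]$ is nonsingular.

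Let $D$ be the set of rows of $I$ that do not vanish on $X$. Under $\mathcal E$ they all vanish on $Y$, so Lemma 3.3(b) gives $\Pr\{\mathcal E\}\le\mathbb E\,2^{-|D|}$. This expectation is the probability that an independent uniform subset $S\subseteq I$ misses $D$. Using Lemma 3.3(b) again,

$$\Pr\{\mathcal E\}\le\mathbb E\,2^{-|S|}=(3/4)^{|I|}\le(3/4)^{\varepsilon\kappa}.$$

*Case 2: Both ranks are less than $\varepsilon\kappa$.* Let $P_1$ be the set of rows in $J\cap X$ that vanish on $Y$, and $P_2$ the set of rows in $J\cap Y$ that vanish on $X$. Each is closed under linear dependence in its submatrix, so it is determined by a basis of fewer than $\varepsilon\kappa$ rows. The number of possible pairs $(P_1,P_2)$ is therefore at most

$$\Big(\sum_{j\le\varepsilon\kappa}\binom{|J|}{j}\Big)^2\le\big(\varepsilon^{-\varepsilon\kappa}(1+\varepsilon)^{2\kappa}\big)^2\le2^{\kappa/(2C)}.$$

If $\mathcal E$ occurs with a given pair, then the rows of $S=P_2\cup\big((J\cap X)\setminus P_1\big)$ vanish on $X$, and those of $J\setminus S$ vanish on $Y$. By independence, Lemma 3.3(b) and (7), this has probability at most $2^{-\kappa/C}$. Summing over pairs gives $\Pr\{\mathcal E\}\le2^{-\kappa/(2C)}$.

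The lemma follows with $\gamma=\min\{\varepsilon\log(4/3),\,1/(2C)\}$. ■

The minimum defining $\kappa$ places the tables separately for each cut. The next lemma makes these placements consistent.

**Lemma 4.2** *Suppose every cluster $X$ of some decomposition satisfies $\kappa(X)\le m$, where $m\ge1$. Then some decomposition has entropy width at most $6m$.*

**Proof:** First, for all $F$ and $X$,

$$\mu(F)\le\mu(F,X)+|F\setminus X|+|X\setminus F|\le2\mu(F,X).\tag{8}$$

The first inequality holds because each additional column adds at most one bit of entropy. For the second, nonsingularity of principal submatrices gives $h(F,\bar X)\ge|F\setminus X|$ and $h(\bar F,X)\ge|X\setminus F|$.

By Lemma 3.3(d), the minimizers of $\mu(\cdot,X)$ are closed under intersection. Let $F(X)$ be the smallest one. Then $F(V)=V$. Suppose $X\subseteq X'$, and let $F'$ be any minimizer for $X'$. Applying Lemma 3.3(d) to $(F(X),X)$ and $(F',X')$ shows that $F(X)\cap F'$ is a minimizer for $X$. Hence $F(X)\subseteq F'$.

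In particular, $F$ is monotone. It also preserves disjointness. Indeed, if $X_1\subseteq\bar X_2$, then $\overline{F(X_2)}$ is a minimizer for $\bar X_2$, so it contains $F(X_1)$.

For a cluster $X$ with children $X_1,X_2$, we can therefore write $F(X)$ as a disjoint union $F(X_1)\cup F(X_2)\cup Z$. Every $Z'\subseteq Z$ satisfies

$$\mu(Z',\emptyset)=h(Z',V)\le h(Z',X_1)+h(Z',X_2)+h(Z',\bar X)\le3m,$$

so $\mu(Z')\le6m$ by (8). If $X$ is a singleton, every $Z'\subseteq F(X)$ has $h(Z',V)\le m+1\le3m$, and again $\mu(Z')\le6m$. Finally, (8) gives $\mu(F(X))\le2m$ for every cluster, and hence $\mu(F(X_1)\cup F(X_2))\le4m$.

Now split $F(X)$ into $Z$ and $F(X_1)\cup F(X_2)$, split the latter into its two parts, and recurse. Decompose the sets $Z$, and the sets $F(X)$ for singletons $X$, arbitrarily. Omitting empty sets leaves the required decomposition. ■

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. For every structure $G$ and every $M\ge1$, there are positive values of the entries $\theta$, not necessarily normalized, for which the following holds. Put $P(x)=\prod_v\theta_{v,(Ax)_v}$. Every monotone circuit computing a polynomial*

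$$\sum_xQ(x)\prod_v\lambda_{v,x_v},\qquad\text{with}\quad P(x)/M\le Q(x)\le M\,P(x)\ \text{ for all }x,$$

*has size at least $\sigma(G)^c$.*

**Proof:** *The tables.* Write $\sigma=\sigma(G)$, and choose $\Delta>(4\sigma M^2)^2$. Number the entries $\theta_{v,\tau}$ by $j=0,1,\dots$, and give entry $j$ the value $\Delta^{3^j}$. For a cut $(X,Y)$ and configurations as in Lemma 4.1, consider the ratio

$$\frac{P(x,y)\,P(x',y')}{P(x,y')\,P(x',y)}=\Delta^{\sum_jn_j3^j},\tag{9}$$

where the $n_j$ are integers with $|n_j|\le2$. If the ratio lies strictly between $1/\Delta$ and $\Delta$, its exponent is zero. Then every $n_j$ is zero, since $3^j>2\sum_{i<j}3^i$.

In that case, fix $v$ and let $a,a',b,b'$ be the contributions of $x,x',y,y'$ to row $v$. The multisets $\{a+b,\,a'+b'\}$ and $\{a+b',\,a'+b\}$ coincide, which forces $a=a'$ or $b=b'$. Thus *a ratio strictly between $1/\Delta$ and $\Delta$ implies $\mathcal E$*.

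*The circuit.* Let the circuit have size $s\ge2$. We may assume that $s\le\sigma$, that every gate feeds the output, and that constant subcircuits have been evaluated. Monomials cannot cancel. Consequently each gate has a *scope* $X\subseteq V$ such that each of its monomials is a product of exactly one indicator for each node of $X$. The inputs of a sum have equal scopes, and those of a product have disjoint scopes.

A *parse tree* starts at the output and retains one input of each sum and both inputs of each product. It yields the indicators of one configuration, multiplied by a positive weight. The weights of the parse trees for a configuration $z$ add up to $Q(z)$. The nonempty scopes in any parse tree form a decomposition of $V$.

A gate $g$ with nonempty scope $X$ occurs at most once in a parse tree, and the parts below and outside it can be chosen independently. Hence the total weight of the trees for $z$ that use $g$ has the form $\alpha_g(z_X)\beta_g(z_{\bar X})$.

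*A parse tree with cheap cuts.* Choose $z$ uniformly, and then choose a parse tree for $z$ with probability proportional to its weight. Given $z$, gate $g$ is used with probability

$$\pi_g(z)=\alpha_g(z_X)\,\beta_g(z_{\bar X})/Q(z).$$

Call $g$ *frequent* if $\mathbb E\,\pi_g(z)\ge1/(2s)$. By a union bound, there is a parse tree in which every gate of nonempty scope is frequent.

Let $g$ be frequent, with scope $X$. The set $T=\{z:\pi_g(z)\ge1/(4s)\}$ has density at least $1/(4s)$. Two applications of the Cauchy–Schwarz inequality show that all four configurations in (9) lie in $T$ with probability at least $(4s)^{-4}$. On $T$,

$$\alpha_g\beta_g/M\le P\le4sM\,\alpha_g\beta_g.$$

The factors $\alpha_g$ and $\beta_g$ cancel in (9). For these four configurations, the ratio therefore lies between $(4sM^2)^{-2}$ and $(4sM^2)^2$, and $\mathcal E$ holds. Lemma 4.1 gives

$$\kappa(X)\le m:=(4/\gamma)\log(4s).$$

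Apply Lemma 4.2 to the decomposition given by our parse tree, and then Lemma 3.3(c). This yields $\log\sigma\le6Cm\le(72C/\gamma)\log s$. The theorem follows with $c=\gamma/(72C)$. ■

These fixed entries have a very large range. The function $P$ is proportional to a posterior in a BN with $2n$ nodes: make the original nodes uniform, and for each $v$ add an observed child of $v$ and of its parents, with likelihood proportional to $\theta_v$.

A circuit for $\mathcal N_G$ specializes to every positive choice of entries and has at least $n$ inputs. Combining Theorem 4.3 with Lemma 3.5 and Theorem 3.7 gives the characterization.

**Corollary 4.4** *For every structure $G$ on $n$ Boolean nodes,*

$$\max\{n,\ \sigma(G)^c\}\ \le\ L(G)\ \le\ O\big(n\,\sigma(G)^3\big).$$

*Thus a class of structures has monotone circuits of polynomial size for its network polynomials if and only if its signature width is polynomially bounded. On every structure, the algorithm of Theorem 3.7 constructs a circuit in time $L(G)^{O(1)}$ with probability at least $1-2^{-n}$.* ■

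## 5 CONCLUSIONS

For Boolean BNs whose tables depend on counts, signature width determines the monotone circuit complexity of the network polynomial up to a polynomial, on every graph. A single algorithm attains this bound without being given a decomposition. In particular, letting the decomposition depend on the values of the variables saves at most a polynomial in this model.

Three questions remain. The first is to reduce the exponents enough for the algorithm to be practical. The second is whether Theorem 4.3 holds with normalized CPTs of polynomial bit length on $G$ itself. The third is whether, under a complexity assumption, large signature width also defeats algorithms that use subtraction.
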